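# Sharp Summability of Approximation Errors for Tensor Product Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A functional ANOVA model is interpreted through its components, so it matters how many units a network needs for each of them. Park et al. (2025a) proved that a tensor product neural network (TPNN) with $K$ basis networks approximates a Lipschitz component of order $d$ with uniform error $E_K=O(K^{-1/d})$. We show that every Lipschitz component is approximated strictly faster. For arbitrary marginal distributions,

$$\sum_{K\ge1}K^{-1}\Phi_d(K^{1/d}E_K)<\infty,$$

where $\Phi_1(t)=t^2$, $\Phi_2(t)=t^2/\log(e+1/t)$, and $\Phi_d(t)=t^d$ for $d\ge3$. For $d\ge2$ a single scale parameter suffices, and for such networks $\Phi_d$ is best possible. We also find the exact order of approximation by unrestricted TPNNs on critical Sobolev–Lorentz and Besov classes.

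## 1. Introduction

Models built from low-dimensional pieces are widely used when predictions have to be explained. In the functional ANOVA model, these pieces become unique once a sum-to-zero condition is imposed. Park et al. (2025a) designed TPNNs to satisfy this condition for all parameter values, and Park et al. (2025b) proved posterior consistency for a Bayesian version.

The main guarantee for TPNNs is Theorem 3.3 of Park et al. (2025a). It gives the error $O(K^{-1/d})$ for Lipschitz components when the marginal densities are bounded above and below. Its proof places the sigmoids on a grid that does not depend on the target. It therefore says nothing about what is gained by learning their positions.

In this paper, we quantify that gain. Our contributions are the following.

- We strengthen the bound to a convergent series, with no assumption on the marginals. Every Lipschitz component has error $o(K^{-1/d})$, and an explicit logarithmic factor is gained for most $K$.
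- For $d\ge2$, we prove that the series is best possible among networks with a bounded number of distinct scale parameters. This family contains both our networks and those in the proof of Park et al. (2025a).
- We extend the estimate to critical smoothness classes, where we prove matching lower bounds with no restriction on the network.

## 2. Background

### 2.1 Notation

We fix a set $S$ of input features, put $d=|S|$, and identify $S$ with $[d]=\{1,\dots,d\}$. Functions are defined on $[0,1]^d$, and Lipschitz constants refer to the Euclidean norm. Unless stated otherwise, the constants $C,c>0$ depend only on $d$ and on fixed exponents.

The Sobolev–Lorentz and Besov (quasi-)norms are

$$\|g\|_{W^rL^{q,1}}=\sum_{|\alpha|\le r}\int_0^\infty|\{|\partial^\alpha g|>t\}|^{1/q}dt,$$

$$\|g\|_{B^s_{q,u}}=\|g\|_q+\big\|\big(2^{js}\omega_{\lfloor s\rfloor+1}(g,2^{-j})_q\big)_{j\ge0}\big\|_{\ell^u},$$

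where $\omega_k(g,\cdot)_q$ is the $k$th modulus of smoothness in $L^q$. A set $\mathcal K\subset\mathbb N$ has *logarithmic density one* if $\sum_{K\in\mathcal K,\,K\le N}1/K\sim\log N$.

### 2.2 Functional ANOVA model and TPNN

Let $\mu_1,\dots,\mu_d$ be arbitrary probability measures on $[0,1]$, and let $\mathbb E_j$ integrate $x_j$ against $\mu_j$. A *component* is a continuous function $g$ satisfying the sum-to-zero condition $\mathbb E_jg=0$ for all $j$.

Write $\sigma(x)=1/(1+e^{-x})$ and $\sigma_{b,\gamma}(x)=\sigma((x-b)/\gamma)$. We call $\gamma>0$ the *scale*. A TPNN with $K$ basis networks is

$$\sum_{k=1}^K\beta_k\prod_{j=1}^d\phi_j(x_j|b_{jk},\gamma_{jk}),\qquad \phi_j(x|b,\gamma)=1-\frac{\sigma_{b,\gamma}(x)}{\int\sigma_{b,\gamma}\,d\mu_j}.$$

Let $E_K(g)$ be the uniform distance from $g$ to these networks. Let $E_{K,M}(g)\ge E_K(g)$ be the distance to those with at most $M$ distinct scales.

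The operator $\Pi=\prod_j(I-\mathbb E_j)$ projects the continuous functions onto the components. It increases uniform norms and Lipschitz constants by a factor of at most $2^d$, and it annihilates any function that is independent of some coordinate. The TPNNs above are exactly the functions $\Pi f$ with

$$f(x)=\sum_{k=1}^K\beta_k\prod_{j=1}^d\sigma_{b_{jk},\gamma_{jk}}(x_j).\tag{1}$$

### 2.3 Nonlinear approximation

For ridge sigmoid networks, Mhaskar (1996) proved the rate $K^{-r/d}$ for smoothness $r$, and Maiorov and Meir (2000) proved the worst-case lower bound $(K\log K)^{-r/d}$. Fu and Wang (2026) and Li, Mao and Xu (2026) give recent Sobolev rates for such networks. For Gaussian networks, Hangelbroek and Ron (2010) obtained the uniform error $O(K^{-1/q})$ on $B^{d/q}_{q,q/(1+q)}$.

Faster convergence for each fixed Lipschitz function is classical in univariate rational approximation, where Popov proved Newman's conjecture that the error is $o(1/K)$ (see Petrushev and Popov, 1987). For piecewise polynomials, interpolating the estimates of Birman and Solomyak (1967) gives the analogue of our series with $t^2$ if $d=1$, and with $t^q$ for any $q>d$ if $d\ge2$. DeVore, Petrushev and Yu (1992) and Brudnyi (2015) proved uniform rates on critical Besov classes for wavelets and piecewise polynomials. We know of no earlier result that reaches $\Phi_d$ for $d\ge2$, even for piecewise polynomials.

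Our proofs use several known ideas.

- Polynomials are merged along branches of the dyadic tree, as in the last two papers.
- Each local piece receives its own budget of units, as in Hangelbroek and Ron (2010), and derivatives of $\sigma$ are replaced by difference quotients, as in Mhaskar (1996).
- The square sum (6) is a form of quantitative differentiation (Dorronsoro, 1985). The logarithm in $\Phi_2$ has the same origin as the one in the inequality of Brezis and Gallouët (1980).
- The lower bounds use the rational form of sigmoids on a grid (Bartlett and Williamson, 1996) and the dimension count of Sontag (1997).

## 3. Approximation by Tensor Product Neural Networks

### 3.1 Lipschitz components

Define

$$\Phi_1(t)=t^2,\qquad\Phi_2(t)=\frac{t^2}{\log(e+1/t)},\qquad\Phi_d(t)=t^d\quad(d\ge3),$$

with $\Phi_2(0)=0$.

**Theorem 3.1.** *For any marginals $\mu_j$ and any $L$-Lipschitz component $g$,*

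$$\sum_{K=1}^\infty\frac1K\,\Phi_d\!\left(\frac{K^{1/d}E_K(g)}{L}\right)\le C,\tag{2}$$

*where $C$ depends only on $d$. If $d\ge2$, then (2) also holds with $E_{K,1}$ in place of $E_K$.*

For $d\ge3$, the theorem reads $\sum_KE_K(g)^d\le CL^d$. The earlier theorem bounds the $K$th term of this series only by a multiple of $1/K$.

**Corollary 3.2.** *Every $L$-Lipschitz component satisfies $E_K(g)\le CLK^{-1/d}$ and $E_K(g)=o(K^{-1/d})$. Along a set of $K$ of logarithmic density one, which may depend on $g$,*

$$E_K(g)=\begin{cases}o\big(K^{-1}(\log K)^{-1/2}\big),&d=1,\\ o\big((\log\log K)^{1/2}(K\log K)^{-1/2}\big),&d=2,\\ o\big((K\log K)^{-1/d}\big),&d\ge3.\end{cases}$$

*The same little-o bounds hold for a functional ANOVA model with Lipschitz components of order at most $d$, when each component receives $K$ basis networks.*

**Remark.** These results also apply on a product of arbitrary bounded sets $\mathcal X_j$ carrying the $\mu_j$. Rescale the sets into $[0,1]$, extend $g$ to a Lipschitz function on the cube, and apply $\Pi$. The values on $\prod_j\mathcal X_j$ do not change.

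### 3.2 Optimality

**Theorem 3.3.** *Let the marginals be arbitrary.*

*(a) Fix $M\ge1$. Let $\Psi\ge0$ be nondecreasing with $\limsup_{t\downarrow0}\Psi(t)/\Phi_d(t)=\infty$. Then some $1$-Lipschitz component satisfies*

$$\sum_KK^{-1}\Psi\big(K^{1/d}E_{K,M}(g)\big)=\infty.$$

*(b) For every $\delta>0$, some $1$-Lipschitz component satisfies $E_K(g)\ge c_\delta(K\log^{2+\delta}K)^{-1/d}$ for all $K\ge2$.*

For $d\ge2$ and boundedly many scales, Theorems 3.1 and 3.3(a) thus identify the best function $\Phi_d$. In particular, the logarithm for second order interactions cannot be removed. Part (b) shows that even unrestricted TPNNs can be guaranteed to gain at most a power of $\log K$.

### 3.3 Extension to critical smoothness classes

**Theorem 3.4.** *Let $X=W^rL^{q,1}$ with $r\in\mathbb N$ and $q=d/r>2$, or let $X=B^{d/q}_{q,\min(1,q)}$ with $0<q<\infty$.*

*(a) Every component $g\in X$ satisfies $E_K(g)\le C\|g\|_XK^{-1/q}$. If $q\ne1$, then $\sum_KE_K(g)^q\le C\|g\|_X^q$.*

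*(b) For any $\varepsilon_1\ge\dots\ge\varepsilon_n>0$, there is a smooth component with $\|g\|_X^q\le C\sum_K\varepsilon_K^q$ and $E_K(g)\ge\varepsilon_K$ for all $K\le n$.*

Hence the worst-case error over components in the unit ball of $X$ has exact order $K^{-1/q}$. For $d\ge3$, the series $\sum_KE_K(g)^d$ converges as soon as $\nabla g\in L^{d,1}$, so the gradient may be unbounded.

## 4. Conclusion

Adapting the basis networks to the target improves the rate $K^{-1/d}$ for every Lipschitz component. For $d\ge2$ and boundedly many scales, the series (2) describes the improvement sharply.

We have not proved that $\Phi_d$ is optimal when the number of scales is unrestricted. In that case a power of $\log K$ separates Corollary 3.2 from Theorem 3.3(b). Our results concern best approximation and do not address training.

# Appendix

## A. Proof of Theorem 3.1

Dyadic cubes are half-open, and $\mathcal D$ is the set of those contained in $[0,1)^d$. A cube $Q$ of *level* $j$ has side $\ell_Q=2^{-j}$, and $\hat Q$ denotes its parent. A *chain* is a nonempty finite subset of $\mathcal D$ that is totally ordered by inclusion. A *path* is a chain with consecutive levels. Chains are *disjoint* if no cube belongs to two of them. When cubes carry weights, the weight of a chain is their sum.

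### A.1 A general bound

Let $g$ be a component. Let $P_Q$, $Q\in\mathcal D$, be polynomials of degree at most $r$ such that $\sup_Q|g-P_Q|\to0$ uniformly as $\ell_Q\to0$. Give $Q$ the weight

$$\lambda_Q=\sup_Q|P_Q-P_{\hat Q}|,$$

with $P_{\hat Q}=0$ for the unit cube. Let $e_n$ be the supremum, over all families of $n$ disjoint chains, of the smallest chain weight in the family. The sequence $e_n$ is nonincreasing, and $\|g\|_\infty\le e_1$.

**Proposition A.1.** *For every $A>0$ and $K\ge1$,*

$$E_K(g)\le C(d,r,A)\max_{1\le i\le K}(i/K)^Ae_i.$$

*If $r=1$ and $A<2/3$, the same bound holds for $E_{K,1}(g)$.*

The proof has four steps. Fix $n\ge1$ and $\varepsilon>\max_{i\le n}(i/n)^Ae_i$. Choose $J$ such that $\sup_Q|g-P_Q|\le\varepsilon$ for all $Q$ of level $J$.

**Step 1. Selecting cubes.** We use the following lemma, proved in Section A.6.

**Lemma A.2.** *Given nonnegative weights on the cubes of $\mathcal D$ of level at most $J$, there is a family $\mathcal F$ of these cubes such that:*

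1. *there are $|\mathcal F|$ disjoint chains, each of weight greater than $\varepsilon$;*
2. *every path in levels at most $J$ that avoids $\mathcal F$ has weight at most $\varepsilon$.*

Apply it to the weights $\lambda_Q$. Since $\varepsilon>e_n$, we have $|\mathcal F|<n$. For $Q\in\mathcal F$, let $Q^+$ be the smallest member of $\mathcal F$ strictly containing $Q$. Put $V_Q=P_Q-P_{Q^+}$, with $P_{Q^+}=0$ if there is no such member.

The function $G=\sum_{Q\in\mathcal F}V_Q\mathbf 1_Q$ equals $P_Q(x)$ at $x$, where $Q$ is the smallest member containing $x$. It equals zero if no member contains $x$. Property 2 gives

$$|g-G|\le2\varepsilon\ \text{ on }[0,1)^d,\qquad\sup_Q|V_Q|\le\lambda_Q+\varepsilon.$$

List $\mathcal F$ as $Q_1,Q_2,\dots$ by decreasing weight. Single cubes are chains, so $\lambda_{Q_i}\le e_i$. Hence $\sup_{Q_i}|V_{Q_i}|\le2(n/i)^A\varepsilon$.

**Step 2. Replacing the polynomials by networks.** A *hybrid network of size $m$* is a linear combination of $m$ products $\prod_jh_j(x_j)$, where each $h_j$ is a sigmoid $\sigma_{b,\gamma}$ or a step $\mathbf 1_{[b,\infty)}$. The indicator of a cube has size $2^d$.

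For a function $\rho$ on $\mathbb R^d$ and a dyadic cube $R$, put

$$\|\rho\|_R=\sup_R|\rho|+\sup_{Q\subseteq R\text{ dyadic}}(\ell_R/\ell_Q)^{1/3}\operatorname{osc}_Q\rho,\qquad\|\rho\|_*=\sup_{k\in\mathbb Z^d}e^{|k|_1/2}\|\rho\|_{k+[0,1)^d}.$$

The next lemma is proved in Section A.7.

**Lemma A.3.** *Let $\kappa>0$ and $T\ge1$. Let $V$ be a polynomial of degree at most $r$ with $|V|\le T$ on $[0,1]^d$. There is a hybrid network $F$ of size at most $CT^\kappa$ with $\|V\mathbf 1_{[0,1)^d}-F\|_*\le1$. If $r=1$ and $\kappa=3/2$, only steps are needed.*

Take $\kappa$ with $A\kappa<1$, using $\kappa=3/2$ for the second claim of the proposition. Apply the lemma to each $V_{Q_i}/\varepsilon$, rescaled to the unit cube. We get networks $F_Q$ of total size at most $C\sum_{i<n}(n/i)^{A\kappa}\le Cn$. Their errors $\rho_Q=V_Q\mathbf 1_Q-F_Q$ satisfy

$$\|\rho_Q\|_{Q+k\ell_Q}\le\varepsilon e^{-|k|_1/2},\qquad k\in\mathbb Z^d.\tag{3}$$

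**Step 3. Removing the accumulated error.** Errors from different levels may add up at one point, so a correction is needed. For $R\in\mathcal D$ of level at most $J$, define

$$\tau_R=\mathbf 1_R\sum_{Q\in\mathcal F,\ \ell_Q=\ell_R}\rho_Q,\qquad w_R=\|\tau_R\|_R.$$

Then $\sum_Q\rho_Q=\sum_R\tau_R$ on $[0,1)^d$. By (3), $w_R\le C\varepsilon$ and $\sum_Rw_R\le Cn\varepsilon$. Lemma A.2 for the weights $w_R$ therefore gives a family $\mathcal F'$ with $|\mathcal F'|\le Cn$.

For $Q\in\mathcal F'$ with center $x_Q$, put $h_Q=\sum_{R\supseteq Q}\tau_R(x_Q)$. As in Step 1, with $Q^+$ now taken in $\mathcal F'$, let $H=\sum_{Q\in\mathcal F'}(h_Q-h_{Q^+})\mathbf 1_Q$. If $Q$ is the smallest member of $\mathcal F'$ containing $x$, then

$$\Big|\sum_R\tau_R(x)-H(x)\Big|\le\sum_{R\supseteq Q}w_R(\ell_Q/\ell_R)^{1/3}+\sum_{R:\,x\in R\subsetneq Q}w_R\le C\varepsilon.$$

If no member contains $x$, the left side is at most $\varepsilon$. Thus $F=H+\sum_QF_Q$ has size at most $C_0n$, and $|g-F|\le C\varepsilon$ on $[0,1)^d$.

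**Step 4. Replacing steps by sigmoids.** Replace each step with $b\le0$ by $1$, and each step with $b\ge1$ by $0$. This does not change $F$ on $[0,1)^d$. Take $\gamma\in(0,1)$ so small that the remaining steps have $b\le1-\gamma$. Let $F_\gamma$ be obtained by replacing each of them by $\sigma_{b,\gamma}$.

Let $Z_1,\dots,Z_d$ be independent with distribution function $\sigma$. For $x\in[0,1]^d$, let $Y_j$ be the point of $[0,1-\gamma]$ nearest to $x_j+\gamma Z_j$. For each remaining step,

$$\mathbb E\,\mathbf 1_{[b,\infty)}(Y_j)=\sigma_{b,\gamma}(x_j).$$

The other factors of $F$ are uniformly continuous, and so is $g$. By independence, $\mathbb EF(Y)-F_\gamma(x)\to0$ and $\mathbb Eg(Y)-g(x)\to0$ uniformly in $x$ as $\gamma\to0$. Since $Y\in[0,1)^d$, we get $\|g-F_\gamma\|_\infty\le C\varepsilon$ for small $\gamma$.

**Completion of the proof.** The TPNN $\Pi F_\gamma$ has at most $C_0n$ basis networks, and $\|g-\Pi F_\gamma\|_\infty\le2^dC\varepsilon$. It has one scale if $F$ uses only steps. For $K\ge C_0$, take $n=\lfloor K/C_0\rfloor$. For $K<C_0$, use $\|g\|_\infty\le e_1$. ∎

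We record a consequence. If $A>1/q$ and $2^j\le K<2^{j+1}$, the proposition gives

$$K^{1/q}E_K(g)\le C\max_{0\le l\le j}2^{-(j-l)(A-1/q)}\,2^{l/q}e_{2^l}.$$

Let $\Phi$ be a positive power of $t$, or $\Phi_2$. Then $\Phi(2t)\le C\Phi(t)$, and there is $a>0$ with $\Phi(\theta t)\le\theta^a\Phi(t)$ for $\theta\le1$. Applying $\Phi$ and summing yields

$$\sum_KK^{-1}\Phi\big(K^{1/q}E_K(g)\big)\le C\sum_{l\ge0}\Phi\big(2^{l/q}e_{2^l}\big).\tag{4}$$

For $\Phi(t)=t^q$, the right side is at most $C\sum_ne_n^q$. If $r=1$ and $q\ge2$, we may take $A=3/5$, so (4) also holds for $E_{K,1}$.

### A.2 Choice of the polynomials

Let $P_Q$ be a best $L^q(Q)$ approximation to $g$ of degree at most $r$, where $0<q<\infty$. Whitney's estimate (DeVore and Popov, 1988; Dekel and Leviatan, 2004) states that

$$\sum_{\ell_Q=2^{-j}}\|g-P_Q\|_{L^q(Q)}^q\le C\,\omega_{r+1}(g,2^{-j})_q^q.$$

Polynomials of degree at most $r$ satisfy $\sup_Q|P|\le C|Q|^{-1/q}\|P\|_{L^q(Q)}$. It follows that $P_Q$ is also a best uniform approximation on $Q$ up to a constant factor, so Section A.1 applies. It also follows that

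$$\lambda_{[0,1)^d}\le C\|g\|_q,\qquad\sum_{\ell_Q=2^{-j}}\lambda_Q^q\le C2^{jd}\omega_{r+1}(g,2^{1-j})_q^q\quad(j\ge1).\tag{5}$$

In Sections A.3–A.5, $P_Q$ is the $L^2(Q)$ projection and $c_Q=\lambda_Q/\ell_Q^r$. Taylor's formula, (5), and the identity $B^r_{2,2}=W^{r,2}$ give

$$\sup_{Q\in\mathcal D}c_Q\le C\|g\|_{W^{r,\infty}},\qquad\sum_{Q\in\mathcal D}c_Q^2|Q|\le C\|g\|_{W^{r,2}}^2.\tag{6}$$

For Theorem 3.1 take $r=1$. A component vanishes somewhere, so $\|g\|_{W^{1,\infty}}\le CL$. After dividing $g$ by $CL$, we may assume that both left sides in (6) are at most $1$. In particular, $e_1\le2$.

Put $\varepsilon_j=e_{2^{jd+2}}$ and $y_j=2^j\varepsilon_j$. There are fewer than $2^{jd+1}$ cubes of level at most $j$. Hence:

(★) There are $2^{jd}$ disjoint chains in levels greater than $j$, each of weight at least $3\varepsilon_j/4$.

Such a chain has weight at most $2^{-j}$, so $y_j\le2$. By (4) with $q=d$ and the monotonicity of $e_n$, it suffices to prove $\sum_j\Phi_d(y_j)\le C$. We do this for $d=1,2$, and treat $d\ge3$ directly.

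### A.3 Case of $|S|=1$

Let $a_i=\sum_{\ell_Q=2^{-i}}\lambda_Q^2/\ell_Q$, so that $\sum_ia_i\le1$. For a chain $\pi$ from (★), the Cauchy–Schwarz inequality gives

$$\varepsilon_j^2\le C\Big(\sum_{Q\in\pi}\ell_Q(2^j\ell_Q)^{-1/2}\Big)\Big(\sum_{Q\in\pi}\frac{\lambda_Q^2}{\ell_Q}(2^j\ell_Q)^{1/2}\Big).$$

The first sum is at most $C2^{-j}$. Adding over the $2^j$ chains gives $y_j^2\le C\sum_{i>j}2^{-(i-j)/2}a_i$. Therefore $\sum_jy_j^2\le C$. ∎

### A.4 Case of $|S|=2$

Here $\sum_Q\lambda_Q^2\le1$. We ignore indices with $y_j=0$, and put

$$m(t)=\log(e+1/t),\qquad\theta_j=\frac{\varepsilon_j}{20\,m(y_j)}.$$

Consider a chain from (★). Its cubes of side at most $\varepsilon_j/8$ have total weight at most $\varepsilon_j/4$. It has at most $\log_2(8/y_j)\le5m(y_j)$ other cubes, and those of them with $\lambda_Q\le\theta_j$ have total weight at most $\varepsilon_j/4$. So its cubes with $\lambda_Q>\theta_j$ have total weight at least $\varepsilon_j/4$. Adding over the $4^j$ chains and multiplying by $80\theta_j$ gives

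$$\Phi_2(y_j)\le80\,\theta_j\sum_{\lambda_Q>\theta_j}\lambda_Q.\tag{7}$$

Group the indices into the sets $I_k=\{j:2^{-k}<\theta_j\le2^{1-k}\}$, $k\in\mathbb Z$. Since $20\cdot2^j\theta_j=y_j/m(y_j)\le2$, each $I_k$ is finite. For $j<j'$ in $I_k$, the same identity gives

$$\frac{y_{j'}}{m(y_{j'})}\ge2^{j'-j-1}\frac{y_j}{m(y_j)}.$$

The function $t/m(t)$ is increasing, so $y_{j'}\ge y_j$. Hence $\Phi_2(y_{j'})\ge2^{j'-j-1}\Phi_2(y_j)$, and the sum of $\Phi_2(y_j)$ over $I_k$ is at most three times its last term. Applying (7) to that term,

$$\sum_j\Phi_2(y_j)\le C\sum_k2^{-k}\sum_{\lambda_Q>2^{-k}}\lambda_Q\le C\sum_Q\lambda_Q^2\le C.\qquad∎$$

### A.5 Case of $|S|\ge3$

We prove, for any $r\in\mathbb N$ with $q=d/r>2$, that

$$\|(e_n)\|_{\ell^q}\le C\|g\|_{W^rL^{q,1}}.\tag{8}$$

With $r=1$, this and (4) prove the remaining case of Theorem 3.1.

Give $\mathcal D$ the measure $\nu(\{Q\})=|Q|$. The polynomial $(P_Q-P_{\hat Q})/\ell_Q^r$, rescaled from $Q$ to the unit cube, depends linearly on $g$ and has uniform norm $c_Q$. We may therefore interpolate the two bounds in (6). By DeVore and Scherer (1979) and reiteration, $(W^{r,2},W^{r,\infty})_{1-2/q,1}=W^rL^{q,1}$. This bounds $(c_Q)$ in $L^{q,1}(\nu)$, that is,

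$$\sum_{k\in\mathbb Z}2^k\nu(\{Q:c_Q>2^k\})^{1/q}\le C\|g\|_{W^rL^{q,1}}.\tag{9}$$

Let $\Lambda_k=\{Q:2^k<c_Q\le2^{k+1}\}$. On $\Lambda_k$, the weight $\lambda_Q$ is within a factor $2$ of $2^k\ell_Q^r$. So the part of any chain that lies in $\Lambda_k$ weighs at most four times as much as its heaviest cube.

Let $\lambda^{(k)}_1\ge\lambda^{(k)}_2\ge\cdots$ be the weights in $\Lambda_k$, padded with zeros. Averaging over $n$ disjoint chains gives $e_n\le4\sum_kn^{-1}\sum_{i\le n}\lambda_i^{(k)}$. The inequalities of Minkowski and Hardy then give

$$\|(e_n)\|_{\ell^q}\le C\sum_k\Big(\sum_{Q\in\Lambda_k}\lambda_Q^q\Big)^{1/q}.\tag{10}$$

Since $\lambda_Q^q=c_Q^q|Q|$, (9) and (10) imply (8). ∎

### A.6 Proof of Lemma A.2

Process the levels in the order $J,J-1,\dots,0$. Select $Q$ if it is the largest cube of a path of weight greater than $\varepsilon$ whose other cubes are unselected, and record one such path.

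If a path of weight greater than $\varepsilon$ avoided $\mathcal F$, its largest cube would have been selected. This proves property 2.

Suppose that two recorded paths share a cube. Their largest cubes are then nested, say $Q'\subsetneq Q$, and the path of $Q$ passes through the selected cube $Q'$. This is impossible, which proves property 1. ∎

### A.7 Proof of Lemma A.3

The definitions give $\|\rho_1\otimes\dots\otimes\rho_d\|_*\le\prod_j\|\rho_j\|_*$. The coefficients of $V$ are at most $CT$ in modulus.

*Affine polynomials.* Replace each $x_j$ by $2^{-m}\lfloor2^mx_j\rfloor$ on $[0,1)$. The univariate error is at most $2^{-m}$. Its oscillation on an interval of level $i$ is at most $\min(2^{-m},2^{-i})\le2^{-2m/3}2^{-i/3}$. We obtain a network of steps with size $C2^m$ and error $CT2^{-2m/3}$. It suffices to take $2^m$ comparable to a large multiple of $T^{3/2}$.

*General polynomials.* Fix $k\ge1$ and an integer $B\ge1$. We show that $x^k\mathbf 1_{[0,1)}$ is approximated within $Cn^{-B}$ in $\|\cdot\|_*$ by $Cn^2$ sigmoids and steps. Taking products then gives size $Cn^{2d}$ and error $CTn^{-B}$, which proves the lemma when $B\ge2d/\kappa$.

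Put $[h]^2=\int h^2e^{|x|}dx$. If $\int h=0$, the Cauchy–Schwarz inequality shows that $H(x)=\int_{-\infty}^xh$ satisfies $|H(x)|\le[h]e^{-|x|/2}$ and $\operatorname{osc}_QH\le\ell_Q^{1/2}\|h\|_{L^2(Q)}$. Thus $\|H\|_*\le C[h]$.

With $w=kx^{k-1}\mathbf 1_{[0,1]}$, we have

$$x^k\mathbf 1_{[0,1)}(x)=\int_{-\infty}^xw-\mathbf 1_{[1,\infty)}(x).$$

It is therefore enough to approximate $w$ within $Cn^{-B}$ in $[\,\cdot\,]$ by a combination of $Cn^2$ derivatives of sigmoids. Indeed, the error $h$ satisfies $|\int h|\le C[h]$, so its integral can be removed with one more multiple of $\sigma'$.

First let $\psi$ be smooth and supported in $[-1,1]$. Write $\psi=\sigma'\cdot(\Psi\circ\sigma)$ with $\Psi$ smooth on $[0,1]$. Jackson's theorem gives a polynomial $P$ of degree less than $n$ with $\|\Psi-P\|_\infty\le Cn^{-B-1}\|\psi\|_{C^{B+1}}$.

Since $\sigma'=\sigma(1-\sigma)$, the quotient $\sigma^{(i+1)}/\sigma'$ is a polynomial in $\sigma$ of degree exactly $i$. Hence $\sigma'P(\sigma)$ lies in the span of $\sigma',\dots,\sigma^{(n)}$. Replace these functions by forward difference quotients of $\sigma'$ with a common small step. All derivatives of $\sigma'$ are $O(e^{-|x|})$, so we get a combination $\tilde\psi$ of $n$ translates of $\sigma'$ with

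$$|\psi(x)-\tilde\psi(x)|\le Cn^{-B-1}\|\psi\|_{C^{B+1}}e^{-|x|}.\tag{11}$$

Now take a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put

$$\chi_i(x)=\vartheta(2^ix)+\vartheta(2^i(1-x))-1.$$

Then $[w-w\chi_n]\le C2^{-n/2}$. Also $\chi_i-\chi_{i-1}=\zeta(2^ix)+\zeta(2^i(1-x))$, where $\zeta(t)=\vartheta(t)-\vartheta(t/2)$ is supported in $[1/4,1]$.

Thus $w\chi_n$ is a sum of $2n+1$ functions $\psi(2^i(x-a))$ with $i\ge0$ and $a\in\{0,1\}$. Each $\psi$ is supported in $[-1,1]$ and has $C^{B+1}$ norm at most $C$. Applying (11) to each of them uses $n(2n+1)$ terms and gives a total error of at most $Cn^{-B}$ in $[\,\cdot\,]$. ∎

### A.8 Proof of Corollary 3.2

Since $E_K$ is nonincreasing, the terms of (2) with indices in $[K/2,K]$ sum to at least $\frac12\Phi_d((K/2)^{1/d}E_K(g)/L)$. This quantity is therefore bounded and tends to zero, which proves the first two claims.

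Let $b_K=\Phi_d(K^{1/d}E_K(g)/L)\log K$. Kronecker's lemma gives $\sum_{K\le N}b_K/K=o(\log N)$. So for each $\delta>0$, the set $\{K:b_K\le\delta\}$ has logarithmic density one. Letting $\delta$ decrease slowly, we find one such set along which $b_K\to0$. Inverting $\Phi_d$ gives the displayed rates.

For a full model, add the errors of its finitely many components and intersect their sets. ∎

## B. Proof of Theorem 3.3

Cut $[0,1)^d$ into $N^d$ equal cells. For a cell $Q$ with center $x_Q$, consider the box spanned by $x_Q$ and the lower corner of $Q$. Let $\Delta_Qf$ be the alternating sum of $f$ over its $2^d$ vertices, with sign $+$ at $x_Q$. Then $|\Delta_Qf|\le2^d\|f\|_\infty$. Also $\Delta_Q\Pi f=\Delta_Qf$, because $\Delta_Q$ annihilates functions that are independent of some coordinate.

**Lemma B.1.** *There are $c,N_0>0$ with the following property. Let $N\ge N_0$, let $\mathcal A$ be a set of $n\ge N^d/2$ cells, and let $a>0$ and $z_Q\in\mathbb R$. There are signs $s_Q$ such that*

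$$\max_{Q\in\mathcal A}|\Delta_Qf-z_Q-as_Q|>a/10$$

*whenever $f$ has the form (1), uses at most $M$ scales, and $K\log(2M)\le cN^d$.*

The lemma is proved in Section B.2.

### B.1 Construction of the components

**Step 1. A bump of small energy.** Let $\chi$ be smooth, equal to $1$ for $|x|\le1/8$ and to $0$ for $|x|\ge1/4$. For $0<t\le1$, put $m=1+\lfloor\log_2(1/t)\rfloor$ and

$$\psi_t(x)=c_0t\cdot\begin{cases}\chi(x),&d=1,\\ m^{-1}\sum_{k=0}^{m-1}\chi(2^kx),&d=2,\\ \chi(x/t),&d\ge3.\end{cases}$$

For $d=2$, the gradients of the summands are supported in nonoverlapping annuli and have equal $L^2$ norms. So in each case, for a small $c_0=c_0(d)$,

$$\psi_t(0)=c_0t,\qquad|\nabla\psi_t|\le1,\qquad\|\nabla\psi_t\|_2^2\le\Phi_d(t)/32.$$

**Step 2. Adding generations of bumps.** Let $t_i\in(0,1]$ satisfy $\sum_i\Phi_d(t_i)\le1$. Starting from $h_0=0$, we construct smooth functions with

$$|\nabla h_i|\le2,\qquad\|\nabla h_i\|_2^2\le\tfrac1{16}\sum_{l\le i}\Phi_d(t_l).\tag{12}$$

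Given $h_{i-1}$, take $N=N_i$ large. Let $\mathcal A$ consist of the cells on which $|\nabla h_{i-1}|\le1$. By uniform continuity, the other cells lie in $\{|\nabla h_{i-1}|>1/2\}$, which has measure at most $1/4$. So $|\mathcal A|\ge N^d/2$.

Take the signs from Lemma B.1 with $z_Q=\Delta_Qh_{i-1}$ and $a=c_0t_i/N$, and set

$$h_i=h_{i-1}+v,\qquad v(x)=\frac1N\sum_{Q\in\mathcal A}s_Q\,\psi_{t_i}(N(x-x_Q)).$$

Then $|\nabla h_i|\le2$, $\|v\|_\infty\le1/N$, and $\|\nabla v\|_2^2\le\Phi_d(t_i)/32$. Integration by parts gives $\int\nabla h_{i-1}\cdot\nabla v=O(1/N)$, uniformly in the signs. Thus (12) holds for large $N$.

The function $v$ vanishes on cell boundaries, so $\Delta_Qh_i=z_Q+as_Q$ for $Q\in\mathcal A$. Consequently,

$$E_{K,M}(\Pi h_i)\ge\frac{c_0t_i}{10\cdot2^dN_i}\quad\text{whenever }K\log(2M)\le cN_i^d.\tag{13}$$

We also require $N_{i+1}\ge4N_i$, and that $2^{d+1}/N_{i+1}$ be at most half the lower bound in (13). Then $h_i$ converges uniformly to a $2$-Lipschitz function $h$. The component $\Pi h$ satisfies (13) for every $i$, with the lower bound halved.

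**Completion of the proof of (a).** The component $g=2^{-d-1}\Pi h$ is $1$-Lipschitz. Let $K_i=\lfloor cN_i^d/\log(2M)\rfloor$. If $N_1$ is large, the intervals $[K_i/2,K_i]$ are disjoint. On the $i$th interval, $K^{1/d}E_{K,M}(g)\ge c_1t_i$, where $c_1$ depends only on $d$ and $M$. The series in (a) is therefore at least $\frac12\sum_i\Psi(c_1t_i)$.

It remains to choose $(t_i)$. By the assumption on $\Psi$, for each $k\ge1$ there is $\theta_k\in(0,1]$ with $\Phi_d(\theta_k)\le2^{-k}$ and $\Psi(c_1\theta_k)\ge2^k\Phi_d(\theta_k)$. Repeat $\theta_k$ exactly $\lfloor2^{-k}/\Phi_d(\theta_k)\rfloor$ times. Then $\sum_i\Phi_d(t_i)\le1$ and $\sum_i\Psi(c_1t_i)=\infty$. ∎

**Proof of (b).** Choose disjoint cubes $R_j\in\mathcal D$, $j\ge j_0$, with volumes comparable to $j^{-1-\delta}$. For large $j_0$ this is possible, since dyadic cubes of total volume at most $1$ can be packed in decreasing order of size.

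Lemma B.1 is invariant under translation and dilation. Apply it in $R_j$ with $N=2^j$, all cells, and $z_Q=0$. Place signed copies of $\psi_1$ in the cells, rescaled as in Step 2. The sum $h$ of all these bumps is $1$-Lipschitz, and $g=2^{-d}\Pi h$ satisfies

$$E_K(g)\ge c_\delta\,j^{-(1+\delta)/d}2^{-j}\quad\text{whenever }K\log(2dK)\le c2^{jd}.$$

Taking the least such $j\ge j_0$ proves (b). ∎

### B.2 Proof of Lemma B.1

We may assume $M\le dK$, and for small $c$ we have $K\le N^d/2$. Put $D=\lfloor n/1000\rfloor$.

**Step 1. An upper bound on a dimension.** Fix $K$ and $M$. Consider the polynomials of degree at most $D$ in $(\Delta_Qf)_{Q\in\mathcal A}$ as functions of the parameters of $f$. We claim that they span a space of dimension at most $2^{3D/2}$.

Let the scales be $\gamma_1,\dots,\gamma_M$, and put $u_i=e^{-1/(2N\gamma_i)}$. Let $\iota_k\in[M]^d$ list the scales used by term $k$, and put $\xi_{jk}=e^{b_{jk}/\gamma_{jk}}$. At the point $l/(2N)$, $0\le l<2N$, the $j$th factor of term $k$ equals $(1+\xi_{jk}u_{\iota_{jk}}^l)^{-1}$. Let $B_k$ be $\beta_k$ divided by the product of these denominators over all $j$ and $l$. Then

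$$\Delta_Qf=\sum_{k=1}^KB_k\,R_{Q,\iota_k}(\xi_k,u).$$

Here $R_{Q,\iota}$ is a fixed polynomial, of degree at most $2N$ in each $\xi_{jk}$ and at most $2dN^2$ in $u$.

A polynomial of degree at most $D$ in these quantities is a linear combination of the functions

$$u^\alpha\prod_{k=1}^K\mathbf 1\{\iota_k=\tau_k\}\,B_k^{m_k}\xi_k^{\alpha_k},$$

where $|\alpha|\le2dN^2D$, $\tau_k\in[M]^d$, $\sum_km_k\le D$, and $\alpha_k\in\{0,\dots,2Nm_k\}^d$. It is also invariant under permutations of the $K$ terms. It is therefore a combination of the symmetrizations of these functions. Each symmetrization depends only on $\alpha$ and on the multiset of triples $(\tau_k,m_k,\alpha_k)$.

Put $v=K/(MN)^d\le1/2$, and give a triple the weight $v2^{-m}$. The sum over all finite multisets of the product of their weights is

$$\prod_{m\ge0}(1-v2^{-m})^{-M^d(2Nm+1)^d}\le e^{Cv(MN)^d}=e^{CK}.$$

Each multiset that we need to count contributes at least $v^K2^{-D}$. So the dimension is at most $2^DH$, where

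$$\log H=CK+K\log\frac{(MN)^d}{K}+M\log(2dN^2D+1).$$

We have $M\log K\le CK\log(2M)$, as one sees by treating $M\le\sqrt K$ and $M>\sqrt K$ separately. Hence

$$\log H\le CK\log(2M)+CK\log(eN^d/K)\le Cc\log(e/c)\,N^d.$$

For small $c$ and large $N_0$, this gives $H\le2^{D/2}$ and proves the claim.

**Step 2. A lower bound on the same dimension.** By Hoeffding's inequality, two independent random sign vectors in $\{\pm1\}^n$ satisfy $|\langle s,s'\rangle|>n/10$ with probability at most $2e^{-n/200}$. Since $16^D<e^{n/200}$, there are $4^D$ sign vectors whose pairwise inner products are at most $n/10$ in modulus.

Suppose the lemma fails. Then each of these vectors $s$ has a function $f_s$ with $|\Delta_Qf_s-z_Q-as_Q|\le a/10$ on $\mathcal A$. At least $4^D/(dN^{2d})$ of the $f_s$ share one pair $(K,M)$. For these $s$, define

$$T_s(f)=\Big(\frac1{an}\sum_{Q\in\mathcal A}s_Q(\Delta_Qf-z_Q)\Big)^D.$$

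Then $T_s(f_s)\ge0.9^D$, and $|T_s(f_{s'})|\le0.2^D$ for $s'\ne s$. Since $4^D\cdot0.2^D<0.9^D$, the matrix $(T_s(f_{s'}))$ is strictly diagonally dominant. So the functions $T_s$ are linearly independent.

Step 1 now gives $4^D/(dN^{2d})\le2^{3D/2}$, which is false for large $N$. ∎

## C. Proof of Theorem 3.4

### C.1 Upper bound

For $X=W^rL^{q,1}$, combine (8) and (4).

For the Besov space, take $r=\lfloor d/q\rfloor$ and let $P_Q$ be best $L^q$ approximations. By (5), the sequence $(\sum_{\ell_Q=2^{-j}}\lambda_Q^q)^{1/q}$, $j\ge0$, has $\ell^{\min(1,q)}$ quasi-norm at most $C\|g\|_X$. There are three cases.

- If $q>1$, the proof of (10) applies with $\Lambda_k$ equal to the set of cubes of level $k$. It gives $\|(e_n)\|_{\ell^q}\le C\|g\|_X$.
- If $q<1$, note that $\#\{n:e_n>\varepsilon\}\le\sum_Q\min(1,\lambda_Q/\varepsilon)$. Integrating against $q\varepsilon^{q-1}d\varepsilon$ gives $\sum_ne_n^q\le(1-q)^{-1}\sum_Q\lambda_Q^q$.
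- If $q=1$, then $e_n\le n^{-1}\sum_Q\lambda_Q$. Proposition A.1 with $A=1$ gives the rate.

For $q\ne1$, (4) gives the bound on the series, and the rate follows because $E_K$ is nonincreasing. ∎

### C.2 Lower bound

**Step 1. Choosing generic locations.** Treat the normalizing integrals in $\phi_j$ as free parameters. The TPNNs with $K$ basis networks then lie in a family with $(3d+1)K$ parameters. Its members are analytic in $x$, and the family is definable in the o-minimal structure $\mathbb R_{\exp}$ (Wilkie, 1996).

We use two facts about definable sets (van den Dries, 1998, Chapter 4). The dimension of a family is at most the dimension of its base plus the largest dimension of a fiber. Projections and closures do not increase dimension.

Put $m_K=(3d+1)K+1$. Let $Z_K\subset(\mathbb R^d)^{m_K}$ consist of the tuples of points on which some nonzero member of the family vanishes. The zero set of such a member has dimension at most $d-1$. Hence

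$$\dim\overline{Z_K}\le(3d+1)K+m_K(d-1)<dm_K,$$

and $Z_K$ is nowhere dense. We can therefore choose disjoint open balls $U_1,\dots,U_{m_n}$ in the unit cube such that $U_1\times\dots\times U_{m_K}$ misses $Z_K$ for every $K\le n$.

**Step 2. Placing components at these locations.** In any interval, take two disjoint smooth bumps of height one. Some combination of them, with largest coefficient of modulus one, has $\mu_j$-integral zero. Products of such combinations are components of uniform norm one.

Using two such products in disjoint subcubes, with suitable signs, we obtain a smooth component $\psi_i$ that takes both values $1$ and $-1$. It is supported in a cube of any prescribed small side $\rho_i$ at the center of $U_i$, and $|\partial^\alpha\psi_i|\le C_\alpha\rho_i^{-|\alpha|}$.

Set $m_0=0$ and $a_i=\varepsilon_K$ for $m_{K-1}<i\le m_K$. Then $\|a\|_q^q\le C\sum_K\varepsilon_K^q$. Let $g=\sum_ia_i\psi_i$. A TPNN with $K$ basis networks and error less than $\varepsilon_K$ would change sign in each $U_i$, $i\le m_K$. It would then have a zero in each of these balls, contradicting Step 1. Thus $E_K(g)\ge\varepsilon_K$.

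**Completion of the proof.** Let $\rho>0$ be small. For $X=W^rL^{q,1}$, take $\rho_i=\rho a_i^{1/r}$. The derivatives of $g$ up to order $r$ are then at most $C\rho^{-r}$, and its support has measure at most $\rho^d\|a\|_q^q$. Since $d/q=r$, we get $\|g\|_X\le C\|a\|_q$.

For the Besov space, take $\rho_i=\rho$ and $k=\lfloor d/q\rfloor+1$. Then $\|g\|_q\le C\|a\|_q$ and

$$\omega_k(g,t)_q\le C\rho^{d/q}\|a\|_q\min(1,t/\rho)^k.$$

Since $k>d/q$, summing the two geometric series in the Besov norm gives $\|g\|_X\le C\|a\|_q$. ∎
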